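\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}

\title{Event-Triggered Impulsive Stabilization of Linear Discrete-Time Systems under Time-Varying Delays:\\ A Nyquist Limit and an Entropy Limit}
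\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much delay uncertainty impulsive state feedback can tolerate. The plant is a stabilizable linear discrete-time system, and each impulse is executed once, after an unknown delay of at most $\Gamma$ steps. Let $\omega$ be the highest frequency of a non-decaying mode, and let $\mu$ be the largest entropy per input of an unstable subsystem. We design an event-triggered algorithm that stabilizes the plant exponentially whenever $(\Gamma+1)\omega+C\sqrt{(\Gamma+1)\mu}<\pi$, where $C$ is an absolute constant. Neither the Nyquist constant $\pi$ nor the square root can be improved in general. Conversely, no causal controller succeeds if $\Gamma\omega\geq\pi$ or $\Gamma\geq15+6/\mu$. The largest tolerable delay bound is therefore $1/(\omega+\mu)$, up to multiplicative and additive constants independent of the numbers of states and inputs. When $\mu=0$ it is determined to within one step. Three examples illustrate the results.
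\end{abstract}

\section{Introduction}

An impulsive controller acts at isolated moments and leaves the plant alone in between. In event-triggered impulsive control these moments depend on the state. When the commands travel over a network, each impulse is executed some time after its event, and the delay may change from one impulse to the next. A designer then needs to know how large the delays may be.

\citet{ZB22,ZB23} designed event-triggered impulsive controllers with actuation delays, in continuous and in discrete time. Their discrete-time algorithm compares a Lyapunov function with the threshold $a(1-b)^k$ at periodic sampling times, and it keeps consecutive events at least $\Gamma+2$ steps apart. They remark that the analysis extends to time-varying delays bounded by $\Gamma$. This requires a feedback law that decreases the Lyapunov function whichever delay occurs. Their results do not say when such a law exists, or whether another controller could tolerate more.

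The corresponding question for ordinary feedback is the delay margin problem. \citet{MM07} proved upper bounds for linear time-invariant controllers, which are tight for one real unstable pole or one complex pair. Lower bounds for general plants come from small-gain criteria and analytic interpolation \citep{KL04,KR07,QZC17,RKL18}. These upper bounds do not apply to other controllers, and an unknown constant delay with any given bound can in fact be handled by time-varying feedback \citep{MD05}. Limits valid for all controllers are known for finite data rates \citep{NE04} and random actuator gains \citep{RS19}. \citet{KTCF16} related delays to the data rates of event-triggered schemes.

We study linear plants with any numbers of states and inputs, and we compare all causal controllers. There is no noise and no quantization. The answer involves two invariants of the plant, a frequency $\omega$ and an entropy per input $\mu$ (Definition~\ref{def:inv}). For the largest tolerable delay bound $\Gamma^*$ we prove
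\begin{equation}\label{intro}
\frac{1}{30(\omega+\mu)}-3\leq\Gamma^*\leq\frac{10}{\omega+\mu}+15,
\end{equation}
and, when $\omega>0$,
\begin{equation}\label{intro2}
\frac{\pi}{\omega}\left(1-340\sqrt{\mu/\omega}\right)-2\leq\Gamma^*<\frac{\pi}{\omega}.
\end{equation}
Thus a weakly unstable plant tolerates delays of almost half of its shortest period, however many modes it has. The lower bound in~\eqref{intro2} is achieved by a new event trigger, which waits until one impulse is helpful at all of its possible execution times. The lower bound in~\eqref{intro} is achieved by the trigger of \citet{ZB23} with a suitable linear gain. Both keep events at least $\Gamma+2$ steps apart.

Several ingredients are classical. The constant $\pi$ comes from combining Wirtinger's and Bernstein's inequalities, as in the irregular sampling theorem of \citet{G92}. Lemma~\ref{lem:count} is a form of Matsaev's weak-type estimate \citep[see][]{GK70}, proved with the matrix phases discussed by \citet{WCKQ20}. Lemma~\ref{lem:balance} is in the spirit of operator scaling \citep{G04}. We prove all three facts in the form needed. The constants are independent of the number of inputs because of Proposition~\ref{prop:metric} and the vector-valued form of Lemma~\ref{lem:wirt}.

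Section~\ref{Sec2} states the problem and the algorithm. Section~\ref{Sec3} contains the results and their proofs, Section~\ref{Sec4} gives examples, and Section~\ref{Sec5} concludes.

\textbf{Notation.} We write $\|\cdot\|$ for Euclidean, induced and $\ell^2$ norms, $\conv$ for the convex hull, $\ii$ for the imaginary unit, and $\E$ for expectation. For a sequence $\psi$, the shift is $(S\psi)(i)=\psi(i+1)$, and $\nabla=S-I$. Eigenvalues are counted with multiplicity, arguments of eigenvalues lie in $(-\pi,\pi]$, and $1/0=\infty$.

\section{Problem Formulation}\label{Sec2}

We consider the system
\begin{equation}\label{sys}
x(k+1)=Ax(k)+B\sum_{j\geq0:\ j+d_j=k}u(j),\qquad x(0)=x_0,
\end{equation}
where $x(k)\in\R^n$. The impulse $u(j)\in\R^m$ is sent at time $j$ and executed at time $j+d_j$. The delays $d_j\in\{0,\dots,\Gamma\}$ are arbitrary. The \emph{event times} are the times $j$ with $u(j)\neq0$. The following assumption is in force throughout.

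\begin{assumption}\label{ass}
The pair $(A,B)$ is stabilizable, and $A$ has an eigenvalue of modulus at least one.
\end{assumption}

\begin{definition}
A \emph{controller} assigns $u(k)$ as an arbitrary function of $k$, $x_0$ and the pairs $(j,d_j)$ with $j+d_j<k$. System~\eqref{sys} is \emph{$\Gamma$-stabilizable} if some controller gives $x(k)\to0$ and $u(k)\to0$ for every $x_0$ and every delay sequence. The \emph{delay margin} $\Gamma^*$ is the supremum of such $\Gamma$.
\end{definition}

A controller in this sense knows all past and present states, and it may have many impulses in transit. Since $\Gamma^*\geq0$, we take $\Gamma\geq1$ from now on and write
\[
N=\Gamma+1,\qquad\Delta=\Gamma+2.
\]

\begin{definition}\label{def:inv}
Let $E_u\subset\R^n$ be the spectral subspace of $A^\top$ for the eigenvalues of modulus at least one. Put
\[
\omega=\max\{|\arg\lambda|:\lambda\text{ is an eigenvalue of }A,\ |\lambda|\geq1\},\qquad
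\mu=\max_E\frac{\ln|\det(A^\top|_E)|}{\dim B^\top E},
\]
where $E$ runs over the nonzero $A^\top$-invariant subspaces of $E_u$.
\end{definition}

\begin{remark}
The denominator is positive by stabilizability, and the ratio takes finitely many values. If $m=1$, then $\mu=\sum_{|\lambda|>1}\ln|\lambda|$ is the topological entropy of $A$. If $B$ has rank $n$, then $e^\mu$ is the spectral radius of $A$.
\end{remark}

The algorithm works with sequences that record how the effect of an impulse depends on its execution time. Fix $r\in(0,1)$ such that $r^{-2\Delta}\leq2$ and $r$ exceeds the moduli of the eigenvalues of $A$ in the open unit disc. For $w\in E_u$ let
\begin{equation}\label{psi}
\psi_w(i)=B^\top\left(r^{-1}A^\top|_{E_u}\right)^{-i-1}w,\qquad i\geq0.
\end{equation}
These sequences decay exponentially and form a space $\Y$ on which $S$ is invertible. By stabilizability, $w\mapsto\psi_w$ is injective, so we may define $\langle\psi_w,x\rangle=w^\top x$. For an $S$-invariant subspace $\cL$ put
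\[
h(\cL)=-\ln|\det(S|_\cL)|,\qquad\rk\cL=\dim\{\psi(0):\psi\in\cL\}.
\]
Definition~\ref{def:inv} gives
\begin{equation}\label{slope}
h(\cL)\leq\mu_r\rk\cL,\qquad\text{where }\mu_r=\mu+n\ln(1/r)>0.
\end{equation}

Given a positive definite $m\times m$ matrix $D$, write $(p,q)=p^\top Dq$, $|p|^2=(p,p)$ and $\|\psi\|^2=\sum_i|\psi(i)|^2$. Set
\[
g=5\mu_r,\qquad\rho=2\sin(\omega/2)+20\mu_r.
\]
Proposition~\ref{prop:metric} shows that, if $\omega\leq\pi/2$, then $D$ can be chosen so that every $\psi\in\Y$ satisfies
\begin{itemize}
\item[(A1)] $\|\nabla\psi\|\leq\rho\|\psi\|$;
\item[(A2)] $|\psi(i)|^2\leq g\|\psi\|^2$ for all $i\geq0$.
\end{itemize}
For a parameter $\kappa>0$ with $\kappa\rho^2<1$, define
\begin{equation}\label{QF}
Q(\psi)=\|\psi\|^2-\kappa\|\nabla\psi\|^2,\qquad
F(x)=\max_{\psi\in\Y}\{2\langle\psi,x\rangle-Q(\psi)\}.
\end{equation}
The form $Q$ is positive definite by (A1). Hence the maximizer $\psi^x$ is linear in $x$, and $F(x)=Q(\psi^x)$. Moreover, $F$ is a positive definite quadratic form in the spectral component of $x$ belonging to $|\lambda|\geq1$.

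We can now state the algorithm. For $s\geq0$ let $p_s(\psi)$ be the point of least norm $|\cdot|$ in $\conv\{\psi(s),\dots,\psi(s+\Gamma)\}$, and let
\[
M(\psi)=\max_{0\leq s<\Delta}|p_s(\psi)|.
\]
Fix a gain $\beta>0$. The state is inspected at times $0=t_0<t_1<\cdots$. At time $t_j$, compute $\psi=\psi^{x(t_j)}$ and test whether
\begin{equation}\label{trigger}
M(S^\Delta\psi)\leq2M(\psi).
\end{equation}
\begin{itemize}
\item If~\eqref{trigger} holds, take the first $s<\Delta$ with $|p_s(\psi)|=M(\psi)$, send $u(t_j+s)=-\beta Dp_s(\psi)$, and put $t_{j+1}=t_j+2\Delta$.
\item Otherwise send nothing, and put $t_{j+1}=t_j+\Delta$.
\end{itemize}
Each impulse is executed before the next inspection, and events are more than $\Delta$ steps apart. No knowledge of past delays is used.

\begin{remark}
The point $p=p_s(\psi)$ satisfies $(p,\psi(s+d))\geq|p|^2$ for $0\leq d\leq\Gamma$. So $|p|$ measures the benefit that an impulse sent at offset $s$ is sure to bring. Test~\eqref{trigger} postpones the event when a much better opportunity is about to come.
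\end{remark}

\section{Main results}\label{Sec3}

\subsection{Sufficient conditions}

We first construct the matrix $D$.

\begin{lemma}\label{lem:count}
Let $T$ be an operator on a finite-dimensional Euclidean space with $\|T\|\leq1$. Suppose its eigenvalues are $e^{-\sigma_j-\ii\theta_j}$, where $\sigma_j>0$ and $|\theta_j|\leq\omega\leq\pi/2$. Let $h=\sum_j\sigma_j$ and $g>0$. Then each of the quadratic forms
\[
\left(2\sin(\omega/2)+4g\right)^2\|f\|^2-\|(I-T)f\|^2,\qquad
g\|f\|^2-\left(\|f\|^2-\|Tf\|^2\right)
\]
has at most $(1+4/\pi)h/g$ nonpositive eigenvalues.
\end{lemma}

\begin{proof}
For the second form, $I-T^*T\geq0$ has trace at most $-\ln\det(T^*T)=2h$. So at most $2h/g$ of its eigenvalues are at least $g$.

For the first form we complexify and use the following claim. \emph{If $K$ and $R\geq0$ are Hermitian, and the eigenvalues $z_j$ of $K+\ii R$ have real parts at least $g$, then $K$ has at most $2\tr R/(\pi g)$ nonpositive eigenvalues.}

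By adding a small multiple of $I$ to $R$, we may assume $R>0$. For $s\geq0$ let $k_j(s)$ be the eigenvalues of $R^{-1/2}(K+sI)R^{-1/2}$. Then $\prod_j(z_j+s)=\det R\prod_j(k_j(s)+\ii)$. So the sums $\sum_j\arg(z_j+s)$ and $\sum_j\arg(k_j(s)+\ii)$, with all arguments in $(0,\pi)$, agree modulo $2\pi$. Both are continuous and tend to zero as $s\to\infty$, so they are equal. At $s=0$ the first is at most $\tr R/g$, and each $k_j(0)\leq0$ contributes at least $\pi/2$ to the second. Sylvester's law of inertia proves the claim.

Write $L=(I-T)(I+T)^{-1}=R+\ii H$ with $R,H$ Hermitian. For $v=(I+T)f$ we have $Lv=(I-T)f$ and $v^*Rv=\|f\|^2-\|Tf\|^2\geq0$. The eigenvalues of $L$ are
\[
\frac{\sinh\sigma_j+\ii\sin\theta_j}{\cosh\sigma_j+\cos\theta_j}.
\]
Their real parts sum to $\tr R\leq h$, and their imaginary parts have modulus at most $\tan(\omega/2)$. Apply the claim to $K=(\tan(\omega/2)+g)I\mp H$. It shows that at most $4h/(\pi g)$ eigenvalues of $H$ have modulus at least $\tan(\omega/2)+g$. Also, at most $h/g$ eigenvalues of $R$ are at least $g$.

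Hence $\|Lv\|<X\|v\|$, with $X=\tan(\omega/2)+2g$, for all nonzero $v$ in a subspace of codimension at most $(1+4/\pi)h/g$. Since $\|v\|^2+\|Lv\|^2\leq4\|f\|^2$, the corresponding vectors $f$ satisfy
\[
\|(I-T)f\|<\frac{2X}{\sqrt{1+X^2}}\|f\|\leq\left(2\sin(\omega/2)+4g\right)\|f\|.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:metric}
If $\omega\leq\pi/2$, there is a matrix $D>0$ for which (A1) and (A2) hold.
\end{proposition}

\begin{proof}
For $\psi\in\Y$ define the symmetric $m\times m$ matrices
\begin{align*}
Z_1(\psi)&=\sum_{i\geq0}\left(\rho^2\psi(i)\psi(i)^\top-\nabla\psi(i)\nabla\psi(i)^\top\right),\\
Z_2(\psi)&=g\sum_{i\geq0}\psi(i)\psi(i)^\top-\psi(0)\psi(0)^\top.
\end{align*}
Take finitely many nonzero sequences $\psi_\alpha\in\Y$, and let $\cL$ be the span of all their shifts. We claim that each of the matrices $\sum_\alpha Z_1(\psi_\alpha)$ and $\sum_\alpha Z_2(\psi_\alpha)$ has more positive than negative eigenvalues.

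Give the dual space of $\cL$ the Euclidean norm $\|f\|^2=\sum_{\alpha,i}f(S^i\psi_\alpha)^2$. Then $Tf=f\circ S$ is a contraction with the same eigenvalues as $S|_\cL$. For $u\in\R^m$ let $f_u(\psi)=u^\top\psi(0)$. The quadratic forms of the two matrices at $u$ are exactly the two forms of Lemma~\ref{lem:count} at $f_u$. The map $u\mapsto f_u$ has rank $\rk\cL$. By~\eqref{slope},
\[
(1+4/\pi)\,h(\cL)/g<\tfrac12\rk\cL.
\]
So each matrix has rank at most $\rk\cL$ and more than $\frac12\rk\cL$ positive eigenvalues. This proves the claim.

Let $\mathcal C$ be the convex hull of all $Z_1(\psi)$ and $Z_2(\psi)$, with $\psi$ on the unit sphere of some fixed norm on $\Y$. An element of $\mathcal C$ is a matrix as in the claim, or a sum $Z+Z'$ of two such matrices. If $Z+Z'\leq0$, then $Z'$ has at least as many negative eigenvalues as $Z$ has positive ones, and vice versa. This contradicts the claim. So the compact convex set $\mathcal C$ misses the cone of negative semidefinite matrices.

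By separation there is $D\geq0$ with $\tr(DZ)>0$ on $\mathcal C$, and a small perturbation makes $D>0$. This gives (A1), and (A2) for $i=0$. Applying the latter to $S^i\psi$ gives (A2) for all $i$.
\end{proof}

The next lemma says that a slowly varying sequence must have windows whose convex hulls stay away from the origin. A \emph{window} is a set of $N$ consecutive integers. Put
\[
\nu=2\sin\frac{\pi}{2N}.
\]

\begin{lemma}\label{lem:wirt}
Let $0=t_0<\dots<t_J$ be integers with $N\leq t_{j+1}-t_j\leq3N$. Let $y$ be a sequence in a Euclidean space that vanishes outside $[0,t_J)$. Suppose that nonnegative numbers $e(k)$, $b_0,\dots,b_{J-1}$ and $c_0,\dots,c_J$ satisfy the following.
\begin{itemize}
\item[(i)] $|\nabla y(k)|\leq e(k)$, except that $|\nabla y(t_j-1)|\leq e(t_j-1)+c_j$ for $0\leq j\leq J$.
\item[(ii)] If a window $W$ starts in $[t_j,t_{j+1})$, then $\conv y(W)$ has distance at most $b_j$ from the origin.
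\end{itemize}
Then $\|y\|\leq\|e\|/\nu+\sqrt N\,(6\|b\|+\|c\|)$.
\end{lemma}

\begin{proof}
We first unroll $y$ into a plane. Let $\theta_k\in[0,\pi]$ be the angle between $y(k)$ and $y(k+1)$, taken to be zero if either vanishes. Put $Y(k)=|y(k)|\exp(\ii\sum_{l<k}\theta_l)$. Then $|Y|=|y|$ and $|\nabla Y|=|\nabla y|$.

Consider a window $W$. If $y$ vanishes somewhere in $W$, or the angles within $W$ add up to at least $\pi$, then $Y(W)$ lies in no open half-plane bounded by a line through the origin. In that case $0\in\conv Y(W)$. Otherwise, the triangle inequality for angles shows that the inner product of $Y(k)$ and $Y(l)$ is at most that of $y(k)$ and $y(l)$, for all $k,l\in W$. So a convex combination of $Y(W)$ is no longer than the same combination of $y(W)$. Thus $Y$ satisfies (i) and (ii).

Define a level $L(k)=L_j=\max\{b_{j-1},b_j\}$ on $[t_j,t_{j+1})$, where $b_{-1}=0$, and extend it by $L_0$ on the left and $L_{J-1}$ on the right. Then $\sum_jL_j^2\leq2\|b\|^2$ and $\|\nabla L\|\leq2\|b\|$. For each of the two real coordinates $f$ of $Y$, put $f_\pm=\max\{\pm f-L,0\}$. Let $\Phi$ be the joint $\ell^2$ norm of these four sequences. Since $|f|\leq f_++f_-+L$ and $f_+f_-=0$,
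\begin{equation}\label{level}
\|y\|\leq\Phi+\sqrt{12N}\,\|b\|.
\end{equation}
We also have $|\nabla f_+|+|\nabla f_-|\leq|\nabla f|+|\nabla L|$. By (i), the increments of the four sequences can therefore be split into two parts. The regular parts have joint norm at most $\|e\|$. The exceptional parts have joint norm at most $\|c\|+\sqrt8\|b\|$ and occur only at the steps $t_j-1$.

By (ii), none of the four sequences is positive on a whole window. So each is a sum of disjoint runs. A run goes from zero back to zero in $l\leq N$ steps, at most one of which is exceptional. It is recovered from its increments $v_0,\dots,v_{l-1}$ by the linear map
\[
v\mapsto\Big(\sum_{k<i}(v_k-\bar v)\Big)_{0<i<l},\qquad\bar v=\frac1l\sum_kv_k.
\]
This map has norm at most $1/\nu$, because the discrete Dirichlet Laplacian on $l$ steps has least eigenvalue $4\sin^2(\pi/(2l))$ \citep{FTT55}. It sends each coordinate vector to a vector of squared norm at most $\sum_{i<l}(i/l)^2\leq N/3$. Minkowski's inequality over all runs gives
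\[
\Phi\leq\|e\|/\nu+\sqrt{N/3}\,\left(\|c\|+\sqrt8\|b\|\right).
\]
Combine this with~\eqref{level} and $\sqrt{12}+\sqrt{8/3}<6$.
\end{proof}

Both stability proofs use one identity. Suppose that during $\ell\leq2\Delta$ steps the state moves from $x$ to $x^+$, and that the only impulse executed is $u=-Dp$, at offset $\tau<\ell$. Put $\gamma=r^{-\tau-1}\in[1,2]$. By~\eqref{psi},
\[
\langle S^\ell\eta,r^{-\ell}x^+\rangle=\langle\eta,x\rangle-\gamma(p,\eta(\tau))\qquad\text{for all }\eta\in\Y.
\]
Since $2\langle\eta,x\rangle-Q(\eta)=F(x)-Q(\eta-\psi^x)$, we obtain
\begin{equation}\label{identity}
F(r^{-\ell}x^+)-F(x)=\max_{\eta\in\Y}\Big\{\sum_{i<\ell}\left(|\eta(i)|^2-\kappa|\nabla\eta(i)|^2\right)-2\gamma(p,\eta(\tau))-Q(\eta-\psi^x)\Big\}.
\end{equation}
The maximizer satisfies $S^\ell\eta=r^{-\ell}\psi^{x^+}$. The case of no impulse is $p=0$.

\begin{theorem}\label{Th1}
Suppose that
\begin{equation}\label{condition}
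(\Gamma+1)\omega+600\sqrt{(\Gamma+1)\mu}<\pi.
\end{equation}
Then $r<1$, $D$, $\kappa$ and $\beta$ can be chosen so that system~\eqref{sys} with trigger~\eqref{trigger} satisfies
\[
\|x(k)\|+\|u(k)\|\leq C_0r^k\|x_0\|\qquad\text{for all }k\geq0,
\]
where $C_0$ does not depend on $x_0$ or on the delays. The inter-event times exceed $\Gamma+2$.
\end{theorem}

\begin{proof}
Take $r$ so close to one that~\eqref{condition} holds with $\mu_r$ in place of $\mu$. Since $\omega<\pi/N\leq\pi/2$, Proposition~\ref{prop:metric} provides $D$. Let $\varepsilon=1-\rho/\nu$. With $\vartheta=\pi/(2N)\leq\pi/4$, we have $\nu\geq2\sqrt2/N$ and
\[
1-\frac{\sin(\omega/2)}{\sin\vartheta}\geq\left(\vartheta-\frac\omega2\right)\cot\vartheta\geq\frac{\pi-N\omega}{4}.
\]
Hence $\varepsilon\geq150\sqrt{N\mu_r}-8N\mu_r\geq149\sqrt{N\mu_r}$. Choose
\[
\kappa=\frac1{\rho\nu}=\frac{1}{(1-\varepsilon)\nu^2},\qquad\beta=\frac{1400N}{\varepsilon}.
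\]
Since $\kappa\rho^2=1-\varepsilon$ and $149^2>21000$,
\begin{equation}\label{small}
Q(\psi)\geq\varepsilon\|\psi\|^2,\qquad3\beta g\leq\varepsilon.
\end{equation}

Fix $x_0$, the delays and an integer $J\geq1$. The algorithm is homogeneous, so we may work with the scaled states $\tilde x_j=r^{-t_j}x(t_j)$. Write $F_j=F(\tilde x_j)$ and $\psi_j=\psi^{\tilde x_j}$. Let $\eta_j=\psi_j+\zeta_j$ be the maximizer in~\eqref{identity} for the block $[t_j,t_{j+1})$, so that $\psi_{j+1}=S^{t_{j+1}-t_j}\eta_j$. Put
\[
M_j=M(\psi_j),\qquad\alpha_j=\sqrt g\,\|\zeta_j\|,\qquad\xi_j=\sqrt g\,\|\psi_j\|,
\]
except that $\alpha_J=0$. By (A2), the entries of $\zeta_j$ for $j<J$ are bounded by $\alpha_j$, and those of $\psi_j$ by $\xi_j$. Let $\|\alpha\|^2=\sum_{j<J}\alpha_j^2$. Let $P^2$ be the sum of $M_j^2$ over those $j<J$ at which~\eqref{trigger} holds.

In such a block $p=\beta p_s(\psi_j)$ and $s\leq\tau\leq s+\Gamma$. Therefore
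\[
-2\gamma(p,\eta_j(\tau))\leq-2\gamma\beta(M_j^2-M_j\alpha_j)\leq-\beta M_j^2+2\beta\alpha_j^2.
\]
Define $y(t_j+i)=\eta_j(i)$ and $e(t_j+i)=|\nabla\eta_j(i)|$ for $j<J$ and $0\leq i<t_{j+1}-t_j$, and let $y=0$ and $e=0$ elsewhere. Summing~\eqref{identity} over the blocks and using $Q(\zeta_j)\geq3\beta\alpha_j^2$, we get
\begin{equation}\label{sum}
F_J-F_0\leq\|y\|^2-\kappa\|e\|^2-\beta P^2-\beta\|\alpha\|^2.
\end{equation}

Next we apply Lemma~\ref{lem:wirt}. The block lengths $\Delta$ and $2\Delta$ lie in $[N,3N]$. Condition (i) holds with $c_0=\xi_0+\alpha_0$, $c_J=\xi_J$, and $c_j=\alpha_j$ otherwise. A window that leaves $[0,t_J)$ contains a zero of $y$. Any other window that starts in block $j$ ends in block $j$ or $j+1$, and on it $|y(k)-\psi_j(k-t_j)|\leq\alpha_j+\alpha_{j+1}$. In both cases of the algorithm, $|p_s(\psi_j)|\leq2M_j$ for $s<t_{j+1}-t_j$. So (ii) holds with $b_j=2M_j+\alpha_j+\alpha_{j+1}$.

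When~\eqref{trigger} fails, $M_j<\frac12M(S^\Delta\psi_j)\leq\frac12(M_{j+1}+\alpha_j)$. Also $M_J\leq\xi_J$. Hence the norm $P'$ of $(M_j)_{j<J}$ satisfies $P'\leq P+\frac12(P'+\xi_J+\|\alpha\|)$. It follows that
\[
\|b\|\leq4P+4\|\alpha\|+2\xi_J,\qquad\|c\|\leq\|\alpha\|+\xi_0+\xi_J.
\]
Lemma~\ref{lem:wirt} now gives $\|y\|\leq\|e\|/\nu+R$, where
\[
R^2=N\left(24P+25\|\alpha\|+13\xi_J+\xi_0\right)^2\leq1400N\left(P^2+\|\alpha\|^2+\xi_J^2+\xi_0^2\right).
\]
Consequently,
\[
\|y\|^2\leq\frac{\|e\|^2}{(1-\varepsilon)\nu^2}+\frac{R^2}{\varepsilon}
\leq\kappa\|e\|^2+\beta\left(P^2+\|\alpha\|^2+\xi_J^2+\xi_0^2\right).
\]
By~\eqref{small}, $\beta\xi_j^2\leq F_j/3$. Substituting into~\eqref{sum} yields $F_J-F_0\leq(F_J+F_0)/3$, that is,
\[
F(x(t_J))\leq2r^{2t_J}F(x_0)\qquad\text{for every }J.
\]
Thus the impulses, and the component of the state belonging to $|\lambda|\geq1$, are $O(r^k\|x_0\|)$ uniformly in the delays. The remaining component is driven by these impulses through a matrix of spectral radius less than $r$, so it obeys a bound of the same form.
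\end{proof}

Under a condition with a smaller frequency constant and a better entropy constant, the threshold trigger of \citet{ZB23} is enough.

\begin{theorem}\label{Th2}
Suppose that $(\Gamma+2)(\omega+30\mu)<1$. Then there are a gain matrix $K$, a positive definite quadratic form $V$ and $b\in(0,1)$ with the following property. For any $a>0$, send $u(j\Delta)=Kx(j\Delta)$ exactly at those times $j\Delta$, $j\geq1$, at which
\[
V(x(j\Delta))>a(1-b)^{j\Delta}.
\]
Then, for the initial time $0$, the origin of~\eqref{sys} is stable and globally attractive, uniformly in the delays.
\end{theorem}

\begin{proof}
Take $r$ with $\Delta(\omega+30\mu_r)<1$, take $D$ from Proposition~\ref{prop:metric}, and let $\kappa=\Delta^2$. Then $\kappa\rho^2+2\Delta g<1$. Let a bar denote the mean over $0\leq i<\Delta$. Put $q=\overline{\psi^x}$ and $Kx=-\Delta Dq$. We use~\eqref{identity} with $\ell=\Delta$ and $p=\Delta q$.

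Let $e=\sum_{i<\Delta}|\nabla\eta(i)|^2$. The difference $\eta(i)-\bar\eta$ is a combination of increments whose coefficients have moduli $1/\Delta,\dots,i/\Delta$ and $1/\Delta,\dots,(\Delta-1-i)/\Delta$. Hence $|\eta(i)-\bar\eta|^2\leq\Delta e/3$, and
\[
\sum_{i<\Delta}|\eta(i)|^2-\kappa e\leq\Delta|\bar\eta|^2-\tfrac23\Delta^2e\leq\Delta|\bar\eta|^2-2\Delta|\eta(\tau)-\bar\eta|^2.
\]
Add $-2\gamma\Delta(q,\eta(\tau))$ and maximize over $\eta(\tau)-\bar\eta$. The result is at most
\[
\Delta\left(|\bar\eta-\gamma q|^2-\tfrac12\gamma^2|q|^2\right)\leq2\Delta|\bar\eta-q|^2\leq2\Delta g\|\eta-\psi^x\|^2\leq Q(\eta-\psi^x),
\]
where we used $0\leq2(\gamma-1)\leq\gamma$. So $F(x^+)\leq r^{2\Delta}F(x)$ for every delay.

Let $x_s$ be the spectral component of $x$ belonging to $|\lambda|<1$. Measure it in a Euclidean norm in which $A$ contracts by the factor $r$. Since $\|Kx\|=O(\sqrt{F(x)})$, the form $V=F+\epsilon\|x_s\|^2$ satisfies $V(x^+)\leq(1-b)^\Delta V(x)$ after each event, if $\epsilon$ and $b$ are small and positive. Choose $c\geq1$ with $V(Ax)\leq cV(x)$. Induction on $j$ gives
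\[
V(x(j\Delta))\leq\min\left\{c^{j\Delta}V(x_0),\ c^\Delta(1-b)^{(j-1)\Delta}\max\{a,V(x_0)\}\right\},
\]
which implies stability and attractivity.
\end{proof}

\begin{remark}
Theorem~\ref{Th1} has a local version for a nonlinear plant $x(k+1)=f(x(k),v(k))$, where $v(k)$ is the executed input. Assume that $f(0,0)=0$, that $f$ is differentiable there with linearization $(A,B)$, and that execution times are reported to the controller. Run the algorithm on a simulated copy of~\eqref{sys}, for a fixed number of blocks that reduces its state by a factor of four. The true state differs from the simulated one by $o(\|x_0\|)$. Restarting repeatedly from the true state gives local exponential stability.
\end{remark}

\subsection{Necessary conditions}

To defeat all controllers at once, we choose random delays under which no impulse changes the expected value of a certain linear function of the state.

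\begin{lemma}\label{lem:mart}
Let $(\F_k)$ be a filtration of finite $\sigma$-fields with $\F_0$ trivial. Let $w_k\in\mathbb C^n$ be adapted, with $w_0\neq0$. Let $\tau_j\in\{j,\dots,j+\Gamma\}$ be random times with $\{\tau_j=k\}\in\F_{k+1}$. Put $y_k=B^\top w_{k+1}$, and suppose that for all $j$ and $k$
\[
\E[A^\top w_{k+1}\mid\F_k]=w_k,\qquad\E[y_{\tau_j}\mid\F_j]=0,\qquad\E\sup_k\|w_k\|<\infty.
\]
Then system~\eqref{sys} is not $\Gamma$-stabilizable.
\end{lemma}

\begin{proof}
Suppose a stabilizing controller exists. Choose $x_0$ with $w_0^\top x_0\neq0$ and use the delays $d_j=\tau_j-j$. Then $x(k)$ and $u(k)$ are $\F_k$-measurable. Define
\[
X_k=w_k^\top x(k)+\sum_{j<k\leq\tau_j}u(j)^\top\E[y_{\tau_j}\mid\F_k].
\]
By~\eqref{sys}, $X_{k+1}=w_{k+1}^\top Ax(k)+\sum_{j\leq k\leq\tau_j}u(j)^\top\E[y_{\tau_j}\mid\F_{k+1}]$. The term $j=k$ has conditional mean zero given $\F_k$, so $X_k$ is a martingale.

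Given $\epsilon>0$, let $T$ be the first $k$ with $\|x(k)\|+\sum_{k-\Gamma\leq j<k}\|u(j)\|\leq\epsilon$. The atoms of the filtration form a finitely branching tree, and every infinite branch determines an admissible delay sequence. So $T$ is finite on every branch, and it is bounded by K\H{o}nig's lemma. Optional stopping gives
\[
|w_0^\top x_0|=|\E X_T|\leq\epsilon\,(1+\|B\|)\,\E\sup_k\|w_k\|,
\]
which is false for small $\epsilon$.
\end{proof}

Suppose now that $\mu>0$. Choose a subspace $E$ of least dimension that attains the maximum in Definition~\ref{def:inv}. By minimality, all eigenvalues of $A^\top|_E$ have modulus greater than one. Let $\cL$ be the space of sequences~\eqref{psi} with $w\in E$ and $r=1$, and let $U=\{\psi(0):\psi\in\cL\}$. Then $h(\cL)=\mu\dim U$. Put $g_0=1-e^{-2\mu}$.

\begin{lemma}\label{lem:balance}
There are an inner product on $U$ and a linear map $\Lambda:U\to\cL$ such that $(\Lambda v)(0)=v$ and $\|\Lambda v\|^2=|v|^2/g_0$ for all $v\in U$.
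\end{lemma}

\begin{proof}
For an inner product $D$ on $U$, let $C\psi=\psi(0)$ and $G=CC^*$. Since $I-S^*S=C^*C$,
\begin{equation}\label{det}
\det(I-G)=e^{-2h(\cL)}=(1-g_0)^{\dim U}.
\end{equation}
In particular, the least eigenvalue of $G$ is at most $g_0$. Let $\Psi(D)$ be the quadratic form
\[
v\mapsto\min\{\|\psi\|^2:\psi\in\cL,\ \psi(0)=v\}=(v,G^{-1}v).
\]
In a fixed basis of $U$, the map $\Psi$ is continuous and bounded on $\{D>0:\tr D=1\}$. For $\epsilon>0$, normalize $\Psi(D)+\epsilon I$ to have trace one. This maps $\{D\geq\epsilon'I:\tr D=1\}$ into itself when $\epsilon'>0$ is small. Brouwer's theorem gives $\Psi(D_\epsilon)+\epsilon I=k_\epsilon D_\epsilon$. The corresponding $G$ is at least $I/k_\epsilon$, so $k_\epsilon\geq1/g_0$.

Let $\epsilon\to0$ along a subsequence. We obtain $D\geq0$ of trace one such that $|\psi(0)|^2\leq g_0\|\psi\|^2$ on $\cL$. Let $U_0=\ker D$, and let $\cL_0\neq\cL$ consist of the sequences with all values in $U_0$. The first equality in~\eqref{det} also applies to $\cL/\cL_0$, viewed as a space of sequences in $U/U_0$. It gives $h(\cL)-h(\cL_0)\leq\mu\dim(U/U_0)$. Thus
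\[
h(\cL_0)\geq\mu\dim U_0\geq\mu\rk\cL_0.
\]
If $U_0\neq0$, then $\cL_0\neq0$, and this contradicts the minimality of $E$. So $D>0$ and $G\leq g_0I$. Now~\eqref{det} forces $G=g_0I$, and we take $\Lambda=C^*/g_0$.
\end{proof}

\begin{theorem}\label{Th3}
System~\eqref{sys} is not $\Gamma$-stabilizable in each of the following cases:
\begin{itemize}
\item[(a)] $\Gamma\omega\geq\pi$;
\item[(b)] $\Gamma\geq15+6/\mu$;
\item[(c)] $m=1$ and $A$ has an eigenvalue $e^{\sigma-\ii\theta}$ such that $\delta=\pi-\Gamma\theta\in(0,\pi/4]$ and $\Gamma\sigma\geq4\delta^2$;
\item[(d)] $m=1$ and $A$ has an eigenvalue $e^{\sigma-\ii\theta}$ such that $\sigma\geq0$ and $(\Gamma+1)\theta=\pi$.
\end{itemize}
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:mart}, with $\F_k$ generated by the random choices made before step $k$.

(a) Let $A^\top w=\lambda w$ with $w\neq0$, $|\lambda|\geq1$ and $|\arg\lambda|=\omega$. The numbers $1,\lambda^{-1},\dots,\lambda^{-\Gamma}$ turn through a total angle of at least $\pi$, in steps of at most $\pi$. So their convex hull contains zero. Take independent delays with $\E\lambda^{-d_j}=0$, and $w_k=\lambda^{-k}w$.

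(b) Use Lemma~\ref{lem:balance}, and identify $w_k\in E$ with its sequence $\phi_k\in\cL$. Start from any $\phi_0\neq0$. We shall set $\phi_{k+1}=S(\phi_k+\chi_k)$ with $\E[\chi_k\mid\F_k]=0$. Then the first condition of Lemma~\ref{lem:mart} holds, and $y_k=(\phi_k+\chi_k)(0)$.

Let $t=\lceil3/g_0\rceil$ and divide time into blocks of length $2t$. Consider a block that starts with $\phi_k=\phi$. Let $s$ minimize $|\phi(s)|$ over $0\leq s<t$, and let $v\in U$ solve
\begin{equation}\label{cancel}
\phi(s)+v+\frac1t\sum_{i=t}^{2t-1}\big(\phi(i)-(\Lambda v)(i-s)\big)=0.
\end{equation}
The average of the terms $(\Lambda v)(i-s)$ has norm at most $|v|/\sqrt{g_0t}\leq|v|/\sqrt3$. So $v$ exists and $|v|=O(\|\phi\|)$.

At offset $s$, toss a fair coin and put $\chi=\pm\Lambda v$. At the other offsets put $\chi=0$. On heads, execute all impulses sent in the previous block at offset $s$. On tails, execute them at a uniformly random offset in $[t,2t)$. Equation~\eqref{cancel} gives $\E[y_{\tau_j}\mid\F_j]=0$. Since $1/g_0\leq1+1/(2\mu)$, the delays are at most $4t-1<15+6/\mu$.

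It remains to bound $\phi_k$. Put
\[
e_1=\sum_{i<t}|\phi(i)|^2,\qquad e_2=\sum_{i=t}^{2t-1}|\phi(i)|^2,\qquad e_3=\sum_{i=t}^{2t-1}|(\Lambda v)(i-s)|^2.
\]
By~\eqref{cancel}, $|v|^2\leq3(e_1+e_2+e_3)/t\leq g_0(e_1+e_2+e_3)$. The next block starts with $S^{2t}\phi\pm S^{2t-s}\Lambda v$, whose mean square norm is at most
\[
\|\phi\|^2-e_1-e_2+|v|^2/g_0-e_3\leq\|\phi\|^2.
\]
So $\|\phi_{2tj}\|^2$ is a nonnegative supermartingale. By the maximal inequality, $\sup_j\|\phi_{2tj}\|$ exceeds a level $z$ with probability at most $\|\phi_0\|^2/z^2$, and hence it is integrable. Within a block the norm grows by at most a constant factor.

(c) Let $\lambda=e^{\sigma-\ii\theta}$ and $A^\top w=\lambda w$, normalized by $B^\top w=1$. We take $w_k=\operatorname{Im}(z_kw)$ with $z_0=1$, so that $y_k=\operatorname{Im}z_{k+1}$. Call the argument modulo $\pi$ the \emph{phase}. If the phase of $z_k/\lambda$ lies in $(0,\delta)$, toss a fair coin and put $z_{k+1}=(1\pm\ii\tan\delta)z_k/\lambda$. Otherwise put $z_{k+1}=z_k/\lambda$. The first condition of Lemma~\ref{lem:mart} holds, and the phase $\varphi$ of $z_{j+1}$ always lies in $\{0\}\cup[\delta,\pi)$.

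If $\varphi=0$, take $\tau_j=j$. Otherwise let $i$ be the least integer with $\varphi+i\theta\geq\pi$. Then $i\leq\Gamma$, and $\E[y_{j+i}\mid\F_{j+1}]$ is zero or has the sign opposite to that of $y_j$. So a suitable random choice between $\tau_j=j$ and $\tau_j=j+i$, made at step $j$, gives $\E[y_{\tau_j}\mid\F_j]=0$.

Let $Z_l$ be the value of $|z_k/\lambda|$ at the $l$th toss for $z$, with $Z_l=0$ if there is no such toss. Each toss multiplies the modulus by $1/\cos\delta$. After a plus sign the phase is in $(\delta,2\delta)$, so at least $(\pi-2\delta)/\theta\geq\Gamma/2$ steps pass before the next toss. Hence
\[
\E Z_{l+1}\leq\frac{1+e^{-\sigma\Gamma/2}}{2\cos\delta}\,\E Z_l.
\]
The factor is less than one, because $e^{-2\delta^2}<1-\delta^2\leq2\cos\delta-1$ for $0<\delta\leq\pi/4$. Therefore $\E\sup_k|z_k|\leq1+\sum_l\E Z_l/\cos\delta<\infty$.

(d) In the notation of (c), take $z_k=\lambda^{-k}$. Then $y_k=0$ whenever $\Gamma+1$ divides $k+1$. Execute every impulse at the first available time of this kind.
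\end{proof}

\begin{corollary}\label{cor}
The delay margin satisfies~\eqref{intro}, and it satisfies~\eqref{intro2} when $\omega>0$. In particular, if $A$ has spectral radius one, then $\Gamma^*=\infty$ when $\omega=0$, and
\[
\Gamma^*\in\{\lceil\pi/\omega\rceil-2,\ \lceil\pi/\omega\rceil-1\}\qquad\text{when }\omega>0.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{Th3} gives both upper bounds, since $\min\{\pi/\omega,6/\mu\}\leq10/(\omega+\mu)$. Theorem~\ref{Th2} gives the lower bound in~\eqref{intro}. If $\Gamma+1<(\pi/\omega)(1-340\sqrt{\mu/\omega})$, then $(\Gamma+1)\mu\leq\pi\mu/\omega$, and~\eqref{condition} holds because $600\sqrt\pi<340\pi$. So Theorem~\ref{Th1} gives the lower bound in~\eqref{intro2}. Finally, spectral radius one means $\mu=0$.
\end{proof}

\begin{remark}
A known constant delay can be compensated by prediction, whatever its length. Theorem~\ref{Th3} shows that delay uncertainty cannot be overcome by high gain, memory, nonlinearity or more frequent impulses. Part (b) has the form of a data-rate condition: for large $\Gamma$, each input can absorb only $O(1/\Gamma)$ units of entropy per step, although the impulses have infinite precision.
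\end{remark}

\section{Examples}\label{Sec4}

In the examples, $R(\theta)$ denotes the planar rotation through the angle $\theta$.

\begin{example}
Let $A=R(\pi/10)$, so that $\omega=\pi/10$ and $\mu=0$.
\end{example}

With a single input, Theorem~\ref{Th1} applies for $\Gamma=8$, and Theorem~\ref{Th3}(d) excludes $\Gamma=9$. So $\Gamma^*=8$. The margin remains $8$ if we add any number of modes on the unit circle with frequencies at most $\pi/10$, with any Jordan structure, as long as the single-input pair stays stabilizable.

Now take $B=I$ and $\Gamma=9$, and send $u=-\cos(\Gamma\omega/2)R((1+\Gamma/2)\omega)x$ every $\Delta$ steps. For every delay this multiplies $\|x\|$ by at most $\sin(\Gamma\omega/2)<1$. So $\Gamma^*=9$, and both values in Corollary~\ref{cor} occur.

\begin{example}
Let $A=e^\sigma R(\omega)$ with $0<\sigma\leq\omega<\pi$ and a single input, so that $\mu=2\sigma$.
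\end{example}

Put $\delta_0=\frac12\sqrt{\sigma/\omega}$ and $\Gamma=\lceil(\pi-\delta_0)/\omega\rceil$. Then $\pi-\Gamma\omega\leq\delta_0\leq\pi/4$ and $\Gamma\sigma\geq4\delta_0^2$, so case (a) or (c) of Theorem~\ref{Th3} applies. Together with~\eqref{intro2}, this gives
\[
\tfrac12\sqrt{\sigma/\omega}<\pi-\omega\Gamma^*\leq340\pi\sqrt{2\sigma/\omega}+2\omega.
\]
Letting $\omega\to0$ with $\sigma/\omega$ small and fixed shows that the square roots in~\eqref{intro2} and~\eqref{condition} cannot be replaced by higher powers, whatever controller is used.

\begin{example}
Let $A$ be diagonal with $n$ distinct entries in $[e^\sigma,e^{2\sigma}]$, where $\sigma>0$. Let $m\leq n$, and suppose that any $m$ rows of $B$ are linearly independent.
\end{example}

Here $\omega=0$, and the invariant subspaces are the coordinate subspaces. Hence $n\sigma/m\leq\mu\leq2n\sigma/m$, and
\[
\frac{m}{60n\sigma}-3\leq\Gamma^*<\frac{6m}{n\sigma}+15.
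\]
For small $\sigma$, each mode on its own tolerates delays of order $1/\sigma$. Sharing $m$ inputs among $n$ modes reduces this order by the factor $n/m$.

\section{Conclusions}\label{Sec5}

For stabilizable linear discrete-time plants with exact state measurements, we have determined the largest tolerable bound on time-varying impulse delays, up to absolute multiplicative and additive constants. It depends only on the highest non-decaying frequency and the entropy per input. As the ratio of entropy to frequency tends to zero, an event-triggered algorithm with one impulse in transit reaches the Nyquist limit, up to one step.

We have not optimized the constants $30$ and $600$, and the sharp constant in the entropy limit is not determined here. We have also not decided whether linear gains on a fixed schedule can approach the Nyquist limit for single-input plants. Global results for nonlinear plants, and separate delay bounds for separate inputs, are further open directions.

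\begin{thebibliography}{99}

\bibitem[Fan et al.(1955)]{FTT55}
Fan, K., Taussky, O., \& Todd, J. (1955). Discrete analogs of inequalities of Wirtinger. \emph{Monatshefte f\"ur Mathematik}, 59, 73--90.

\bibitem[Gohberg and Krein(1970)]{GK70}
Gohberg, I. C., \& Krein, M. G. (1970). \emph{Theory and Applications of Volterra Operators in Hilbert Space}. American Mathematical Society.

\bibitem[Gr\"ochenig(1992)]{G92}
Gr\"ochenig, K. (1992). Reconstruction algorithms in irregular sampling. \emph{Mathematics of Computation}, 59, 181--194.

\bibitem[Gurvits(2004)]{G04}
Gurvits, L. (2004). Classical complexity and quantum entanglement. \emph{Journal of Computer and System Sciences}, 69, 448--484.

\bibitem[Kao and Lincoln(2004)]{KL04}
Kao, C.-Y., \& Lincoln, B. (2004). Simple stability criteria for systems with time-varying delays. \emph{Automatica}, 40, 1429--1434.

\bibitem[Kao and Rantzer(2007)]{KR07}
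Kao, C.-Y., \& Rantzer, A. (2007). Stability analysis of systems with uncertain time-varying delays. \emph{Automatica}, 43, 959--970.

\bibitem[Khojasteh et al.(2016)]{KTCF16}
Khojasteh, M. J., Tallapragada, P., Cort\'es, J., \& Franceschetti, M. (2016). The value of timing information in event-triggered control. arXiv:1609.09594.

\bibitem[Middleton and Miller(2007)]{MM07}
Middleton, R. H., \& Miller, D. E. (2007). On the achievable delay margin using LTI control for unstable plants. \emph{IEEE Transactions on Automatic Control}, 52, 1194--1207.

\bibitem[Miller and Davison(2005)]{MD05}
Miller, D. E., \& Davison, D. E. (2005). Stabilization in the presence of an uncertain arbitrarily large delay. \emph{IEEE Transactions on Automatic Control}, 50, 1074--1089.

\bibitem[Nair and Evans(2004)]{NE04}
Nair, G. N., \& Evans, R. J. (2004). Stabilizability of stochastic linear systems with finite feedback data rates. \emph{SIAM Journal on Control and Optimization}, 43, 413--436.

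\bibitem[Qi et al.(2017)]{QZC17}
Qi, T., Zhu, J., \& Chen, J. (2017). Fundamental limits on uncertain delays: When is a delay system stabilizable by LTI controllers? \emph{IEEE Transactions on Automatic Control}, 62, 1314--1328.

\bibitem[Ranade and Sahai(2019)]{RS19}
Ranade, G., \& Sahai, A. (2019). Control capacity. \emph{IEEE Transactions on Information Theory}, 65, 235--254.

\bibitem[Ringh et al.(2018)]{RKL18}
Ringh, A., Karlsson, J., \& Lindquist, A. (2018). Lower bounds on the maximum delay margin by analytic interpolation. arXiv:1803.09487.

\bibitem[Wang et al.(2020)]{WCKQ20}
Wang, D., Chen, W., Khong, S. Z., \& Qiu, L. (2020). On the phases of a complex matrix. \emph{Linear Algebra and its Applications}, 593, 152--179.

\bibitem[Zhang and Braverman(2022)]{ZB22}
Zhang, K., \& Braverman, E. (2022). Event-triggered impulsive control for nonlinear systems with actuation delays. arXiv:2206.03643.

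\bibitem[Zhang and Braverman(2023)]{ZB23}
Zhang, K., \& Braverman, E. (2023). Delayed impulsive stabilization of discrete-time systems: A periodic event-triggering algorithm. arXiv:2304.12976.

\end{thebibliography}

\end{document}
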